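# How Nonuniform Can Weighted Bribery Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonuniform bribery of weighted voters when no voter's highest price exceeds $\rho$ times his or her lowest one. For plurality, Faliszewski [Fal08] gave an FPTAS for $\rho=1$ and showed that none exists for unrestricted prices unless $\mathrm P=\mathrm{NP}$. We show that there is a second threshold, at $\rho=2$. For plurality, and for cumulative voting with a fixed number of points, a bribery of cost within a factor $1+\varepsilon$ of the optimum can be found in time $N^{O(\log(1/\varepsilon))}$ for each fixed $1<\rho\le2$, and in time $N^{O(1/\varepsilon)}$ for each fixed $\rho>2$, where $N$ is the input length. Under the Exponential Time Hypothesis both exponents are optimal up to constant factors, even for three candidates. With unary weights or unary prices, the exact problem is NP-complete for $\rho>2$, whereas for $1<\rho\le2$ it is solvable in quasi-polynomial time but is not in P unless $\mathrm{FPT}=\mathrm W[1]$. For all other $(k,b)$-elections with fixed $k$ and $b$ there is no PTAS even for $\rho=1$, unless $\mathrm P=\mathrm{NP}$.

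## 1 Introduction

Groups of agents often reach decisions by voting, and their votes often carry different weights, as in a meeting of shareholders. A long line of work asks how hard it is to tamper with such a vote. Voters may misreport their preferences [BTT89], the organizer may change who takes part [BTT92], or an outsider may pay voters to change their ballots [FHH09]. This paper concerns the last of these problems, bribery.

In the nonuniform model of Faliszewski [Fal08], a voter's price depends on the change that the briber requests. He showed that this causes no difficulty for plurality with unweighted voters. For weighted plurality he treated two extremes. If each voter has a single price, there is a fully polynomial-time approximation scheme (FPTAS). If prices are arbitrary, there is none unless $\mathrm P=\mathrm{NP}$. His hard instances come from negative bribery [FHH09], where a vote for the briber's candidate $p$ cannot be bought within the budget at all.

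Voters are likely to fall between these extremes. A shareholder who supports $a$ may switch to a similar candidate for a fee, and to $p$ for one and a half times that fee. Let us say that an instance has *spread* at most $\rho$ if each voter's prices are within a factor $\rho$ of each other. Different voters may still have very different prices. How much spread can an approximation scheme tolerate, and at what cost in running time?

We answer this question for every fixed $\rho$. For weighted plurality the answer is as follows.

| | $\rho=1$ [Fal08, FHH09] | $1<\rho\le2$ | $\rho>2$ |
|---|---|---|---|
| Time for ratio $1+\varepsilon$ | $\mathrm{poly}(N,1/\varepsilon)$ | $N^{\Theta(\log(1/\varepsilon))}$ | $N^{\Theta(1/\varepsilon)}$ |
| Exact problem, unary weights or prices | in P | time $N^{O(\log N)}$, not in P | NP-complete |

The lower bounds in the first row assume the Exponential Time Hypothesis (ETH), and "not in P" assumes $\mathrm{FPT}\ne\mathrm W[1]$. The same table holds for cumulative voting with a fixed number of points. We also show that, unless $\mathrm P=\mathrm{NP}$, no other fixed choice of $k$ and $b$ in the $(k,b)$-elections of [Fal08] admits a polynomial-time approximation scheme.

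The number 2 appears because moving a vote from the leader to $p$ shrinks the lead twice as much as moving it to a third candidate. Our main structural result shows that for $1<\rho\le2$ moves of the second kind are almost dispensable, however many candidates there are. If the briber may make only $h$ of them, then the optimal cost grows, in the worst case, by a factor of exactly
$$\frac1{1-(1-1/\rho)^{h+1}}.$$

Change-dependent prices have mostly been studied for ranked ballots, under the name of swap bribery [EFS09]. With unrestricted prices, swap bribery is inapproximable for many rules [EF10]. Dorn and Schlotter [DS12] showed that two distinct prices already make it NP-complete for unweighted $t$-approval, $t\ge2$. Keller, Hassidim, and Hazon [KHH19] gave additive approximations for weighted bribery under scoring rules, with one price per voter. Faliszewski, Manurangsi, and Sornat [FMS19] gave an approximation scheme for shift bribery under scoring rules, weights included. Under plurality a shift can only move a point to $p$, so their result does not cover the moves that matter here. Our algorithm for $\rho>2$ uses their idea of repairing a rounded solution by extra bribes in favor of $p$, together with the rounding of Shmoys and Tardos [ST93]. We know of no earlier approximation scheme for weighted nonuniform bribery with any fixed spread greater than 1.

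## 2 Preliminaries

We use the model of [Fal08]. There is a set $C$ of $m$ candidates and a set $V$ of $n$ voters. Voter $v$ has a positive integer weight $w_v$. We write $w(A)=\sum_{v\in A}w_v$, use the same convention for other quantities, and put $W=w(V)$.

**Definition 2.1.** In a *$(k,b)$-election* each voter distributes $k$ points, giving at most $b$ to any candidate. Each point from $v$ adds $w_v$ to the score of its recipient, and all candidates of highest score win. In a *free-form* $(k,b)$-election, voters may also leave any number of points in a slot $\bot$, where they count for nobody.

Plurality is the case $k=b=1$, and cumulative voting is the case $b\ge k$.

In *$(k,b)$-weighted-bribery* we are given an election, a preferred candidate $p$, and, for each voter $v$ and all $c\ne d$, a nonnegative integer price $\pi_v(c,d)$ for moving one point from $c$ to $d$. In the free-form variant $c$ and $d$ range over $C\cup\{\bot\}$. A bribery moves each point at most once and must leave all ballots legal. It is *successful* if it makes $p$ a winner. A successful bribery always exists, and $\mathrm{OPT}$ denotes the least cost of one. The decision problem asks whether $\mathrm{OPT}$ is within a given budget. We write $N$ for the input length. Numbers are in binary unless we say otherwise.

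An $\alpha$-approximation is a successful bribery of cost at most $\alpha\cdot\mathrm{OPT}$. A PTAS finds a $(1+\varepsilon)$-approximation in polynomial time for each fixed $\varepsilon$. An FPTAS does so in time polynomial in $N$ and $1/\varepsilon$. We always take $0<\varepsilon\le1/2$.

**Theorem 2.2 (known results).**

(a) Weighted plurality bribery with one price per voter has an FPTAS [Fal08]. Its decision version is in P if either the weights or the prices are in unary [FHH09, Theorem 3.8].

(b) Weighted approval bribery, where each voter has a price for flipping each single approval, has an FPTAS [Fal08].

ETH asserts that, for some $\gamma>0$, 3SAT with $r$ variables cannot be solved in time $O(2^{\gamma r})$. By the sparsification lemma [IPZ01] and the textbook reduction, ETH implies that for some $\gamma_0>0$, Subset Sum with $r$ integers of $O(r)$ bits cannot be solved in time $O(2^{\gamma_0r})$. ETH also implies $\mathrm{FPT}\ne\mathrm W[1]$, that is, that cliques of size $\kappa$ cannot be found in time $f(\kappa)N^{O(1)}$ for any computable $f$ [CFK+15].

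Finally, we use the integrality of min-cost flow. If supplies and lower and upper arc bounds are integers and a fractional flow exists, then an integral flow of no greater cost can be found in polynomial time.

## 3 Bribery with Bounded Spread

An instance has *spread at most $\rho$* if $\pi_v(c,d)\le\rho\,\pi_v(c',d')$ for every voter $v$ and all $c\ne d$ and $c'\ne d'$. Throughout, $k$, $b$, and the rational number $\rho\ge1$ are fixed, and constants may depend on them. Our main results are the following.

**Theorem 3.1.** *Let $b\ge k$. Consider $(k,b)$-weighted-bribery, ordinary or free-form, with spread at most $\rho$. If $\rho=1$, there is an FPTAS. If $\rho>1$, put*
$$e(\varepsilon)=\begin{cases}\log_2(1/\varepsilon)&\text{if }1<\rho\le2,\\ 1/\varepsilon&\text{if }\rho>2.\end{cases}$$
*Then a $(1+\varepsilon)$-approximation can be found in time $N^{O(e(\varepsilon))}$. Assuming ETH, there is a constant $\beta>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm finds one in time $O(N^{\beta e(\varepsilon)})$, even for three candidates.*

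**Theorem 3.2.** *In the same setting, consider the decision problem with the weights or the prices in unary.*

(a) *If $\rho=1$, it is in P.*

(b) *If $1<\rho\le2$, it is solvable in time $N^{O(\log N)}$, but it is not in P unless $\mathrm{FPT}=\mathrm W[1]$.*

(c) *If $\rho>2$, it is NP-complete.*

*The hardness statements hold even if both the weights and the prices are in unary.*

The cases with $\rho=1$ are essentially Theorem 2.2(a), and we include them for comparison. We first reduce both theorems to plurality, then give the algorithms, and then prove the lower bounds.

We call the candidates other than $p$ *rivals*. The *lead* of a rival is its score minus the score of $p$. An *anchor of price $G$* is a voter all of whose prices equal $G$. Anchors respect every bound on the spread. In a plurality election we can give the rivals any prescribed integer leads by adding one anchor for each candidate, with weights polynomial in those leads and in $W$.

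**Lemma 3.3.** *Let $b\ge k$. Instances of ordinary or free-form $(k,b)$-weighted-bribery can be translated in polynomial time into plurality instances, and conversely. The translations preserve $\mathrm{OPT}$, the bound on the spread, and unary encodings. Under the first translation, every 2-approximation yields a successful bribery of the same cost in the original instance. The converse translation keeps the candidate set.*

**Proof.** As $b\ge k$, every distribution of points is legal. So we can replace each voter by $k$ plurality voters, one for each point. In the free-form case we make $\bot$ a candidate and give each original candidate an anchor of weight $kW$, so that $\bot$ cannot overtake $p$ unless an anchor moves. The anchors have price $2\Pi+1$, where $\Pi$ is the cost of moving all original points to $p$. No 2-approximation moves them.

Conversely, replace a plurality voter of weight $w$ by a voter of weight $kw$ with the same prices, who gives one point to his or her old choice and $k-1$ points to $p$. If $k>1$, give each rival an anchor of weight $(k-1)W$ and price $\Pi+1$ who puts all $k$ points on that rival. This multiplies all leads by $k$. In the free-form case, set each price involving $\bot$ to the voter's highest price. An optimal bribery moves no anchor. Moves away from $p$ can be cancelled, and moves to $\bot$ can be redirected to $p$, without losing success or raising the cost. Hence $\mathrm{OPT}$ is unchanged. ∎

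We now work with plurality. We write $\pi_v(c)$ for the price of sending $v$ to $c$, which is 0 if $v$ already votes for $c$. A move is *direct* if it sends a voter to $p$, and is a *side move* otherwise. For $1<\rho\le2$ we put
$$\delta=\rho-1\in(0,1],\qquad \mu=\frac{\rho}{\rho-1}\ge2.$$

**Theorem 3.4.** *Let $1<\rho\le2$ and let $h\ge0$ be an integer. Every plurality instance of spread at most $\rho$ has a successful bribery with at most $h$ side moves and cost at most*
$$\Bigl(1+\frac1{\mu^{h+1}-1}\Bigr)\mathrm{OPT}.$$
*For all such $\rho$ and $h$ this factor is best possible, even for three candidates.*

The proof rests on a lemma about numbers. Fix $\lambda\ge0$. Given nonnegative numbers $a_i$, call a pair $(A,B)$ of disjoint index sets *balanced* if
$$\delta a(A)-a(B)\le\lambda\quad\text{and}\quad\delta a(B)-a(A)\le\lambda.$$
For $\rho=2$ the lemma is the familiar pigeonhole argument for subset sums.

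**Lemma 3.5.** *Let $r\ge1$. If the only balanced pair for $a_1,\dots,a_r$ is $(\emptyset,\emptyset)$, then $a_1+\dots+a_r>(\mu^r-1)\lambda$.*

**Proof.** Assume $a_1\le\dots\le a_r$, put $a_0=0$, and let $S_j=a_1+\dots+a_j$. By induction on $r$, we have $S_j\ge(\mu^j-1)\lambda$ for $0\le j<r$.

List the $2^r$ index sets in nondecreasing order of their sums. Consider a step from a set $I$ to the next set $J$. Let $A=J\setminus I$ and $B=I\setminus J$, and call $i=\max(A\cup B)$ the *level* of the step. Since $a(A)\ge a(B)$, we have $a(A)\ge a_i$ and $\delta a(B)-a(A)\le0$. The pair $(A,B)$ is not balanced, so $\delta a(A)-a(B)>\lambda$. Hence
$$a(J)-a(I)>\lambda+(1-\delta)a_i.\tag{1}$$

Along the list, the intersection with $\{i,\dots,r\}$ takes $2^{r-i+1}$ values. Thus at least $2^{r-i+1}-1$ steps have level $i$ or higher. The sum of $a_{\text{level}}$ over all steps is therefore at least
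$$\sum_{i=1}^r(a_i-a_{i-1})(2^{r-i+1}-1)=\sum_{i=1}^r2^{r-i}a_i=S_r+\sum_{j=0}^{r-1}2^{r-1-j}S_j.$$
Now add (1) over all steps. The left sides add up to $S_r$, and so
$$\begin{aligned}
\delta S_r&>(2^r-1)\lambda+(1-\delta)\lambda\sum_{j=0}^{r-1}2^{r-1-j}(\mu^j-1)\\
&=\delta(2^r-1)\lambda+\delta(\mu^r-2^r)\lambda=\delta(\mu^r-1)\lambda.
\end{aligned}$$
Here we used $1-\delta=\delta(\mu-2)$ and $(\mu-2)\sum_{j=0}^{r-1}2^{r-1-j}\mu^j=\mu^r-2^r$. ∎

**Proof of the bound in Theorem 3.4.** Take an optimal bribery. Let $X$ be the set of voters who make side moves, and let $a_v$ be the price paid to $v\in X$.

For disjoint $A,B\subseteq X$ with $w(A)\ge w(B)$, define an *exchange* as follows: send the voters of $A$ to $p$ instead, and leave the voters of $B$ unbribed. Then $p$ gains at least $w(A)$ and no rival gains more than $w(B)$, so the bribery remains successful. As $\pi_v(p)\le\rho a_v$, its cost grows by at most $\delta a(A)-a(B)$.

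Put $\lambda=\mathrm{OPT}/(\mu^{h+1}-1)$, and choose a balanced pair $(A,B)$ in $X$ with $A\cup B$ as large as possible. Suppose that $h+1$ voters of $X$ lie outside $A\cup B$. Their prices add up to at most $\mathrm{OPT}$, so by Lemma 3.5 they contain a balanced pair $(A',B')\ne(\emptyset,\emptyset)$. Name the sets so that $a(A)\ge a(B)$ and $a(A')\ge a(B')$. Then
$$\delta a(A\cup B')-a(B\cup A')=\bigl(\delta a(A)-a(B)\bigr)+\bigl(\delta a(B')-a(A')\bigr)\le\lambda+0,$$
and symmetrically $\delta a(B\cup A')-a(A\cup B')\le\lambda$. So $(A\cup B',B\cup A')$ is a larger balanced pair, a contradiction.

Thus $|X\setminus(A\cup B)|\le h$. Perform the exchange that sends the heavier of $A$ and $B$ to $p$. It leaves at most $h$ side moves and adds at most $\lambda$ to the cost. ∎

We show that the factor is best possible after Lemma 3.8. For $\rho>2$ we need a different tool, which makes no assumption about the spread.

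**Lemma 3.6.** *Let $\sigma$ be a successful bribery in a plurality instance, let $\tau\ge0$, and let $R$ be a set of voters with $\pi_v(p)\le\tau$ for all $v\in R$. Given $R$ and the action of $\sigma$ outside $R$, we can find in polynomial time a successful bribery of cost at most $\mathrm{cost}(\sigma)+2\tau$.*

**Proof.** Place the voters outside $R$ as $\sigma$ does. Solve the linear program with variables $x_{vc}\ge0$, for $v\in R$ and $c\in C$, that minimizes $\sum\pi_v(c)x_{vc}$ subject to $\sum_cx_{vc}=1$ and to each rival's fractional score being at most that of $p$. The bribery $\sigma$ gives a feasible solution. Let $x$ be an optimal one, and let $K$ be the score of $p$ under $x$. For integers $t\ge1$ put
$$x_c(t)=\sum_{v\in R:\ w_v\ge t}x_{vc}.$$
The voters of $R$ contribute $\sum_{t\ge1}x_c(t)$ to the score of $c$.

We round $x$ in the manner of [ST93]. Form a network with a unit supply at each $v\in R$, and with a node $(c,t)$ for each candidate $c$ and each weight $t$ occurring in $R$. Join $v$ to $(c,w_v)$ by an arc of cost $\pi_v(c)$. From $(c,t)$, one arc of cost 0 leads to the node of $c$ with the next smaller weight, or to the sink if there is none. Give this arc the bounds $\lfloor x_c(t)\rfloor$ and $\lceil x_c(t)\rceil$. As $x$ defines a feasible flow, we obtain an integral assignment $y$ of no greater cost with $|y_c(t)-x_c(t)|\le1$ for all $c$ and $t$.

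Consider the voters of $R$ whom $y$ does not send to $p$. If there is at most one, send him or her to $p$. Then all of $R$ votes for $p$, which is at least as good for $p$ as $x$ is.

Otherwise, send the two heaviest of them, with weights $\omega_1\ge\omega_2$, to $p$. Under $y$ all voters of $R$ heavier than $\omega_1$ vote for $p$, so $y_p(t)\ge x_p(t)$ for $t>\omega_1$. Hence $p$ has score at least $K-\omega_1$ under $y$, and at least $K+\omega_2$ after the two changes. A rival $c$ is left with no voter of $R$ heavier than $\omega_2$. For each $t\le\omega_2$ it has at most $x_c(t)+1$ voters of $R$ of weight at least $t$. So its score is at most $K+\omega_2$.

In both cases $p$ wins, and the changes add at most $2\tau$ to the cost. ∎

**Proof of the upper bounds in Theorems 3.1 and 3.2.** By Lemma 3.3 we may assume plurality. The case $\rho=1$ is Theorem 2.2(a), and membership in NP is clear.

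Let $1<\rho\le2$. For a parameter $h$, try each of the at most $(nm+1)^h$ sets of at most $h$ side moves. After making these moves, give each voter $v$ the single price $\pi_v(p)$ and apply Theorem 2.2(a). All voters bribed in this second stage may be sent to $p$. A voter bribed in both stages is sent straight to $p$, which only saves money.

To approximate, take $h=\lceil\log_\mu(1/\varepsilon)\rceil+1$, so that $\mu^{h+1}-1\ge3/\varepsilon$, and run the FPTAS with accuracy $\varepsilon/3$. By Theorem 3.4, the best bribery found costs at most $(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

For the exact problem it suffices to show that some optimal bribery has $O(\log N)$ side moves. If the prices are in unary, take $h=\lceil\log_2(1+\sum_v\pi_v(p))\rceil$. The additive loss in Theorem 3.4 is then less than 1, and hence is 0. If the weights are in unary, take an optimal bribery whose set $X$ of side-moved voters is smallest. If $2^{|X|}>W+1$, then two subsets of $X$ have equal weight. Removing their intersection gives disjoint nonempty sets $A,B$ with $w(A)=w(B)$ and, say, $a(A)\le a(B)$. The exchange shrinks $X$ without raising the cost, a contradiction. So $|X|\le\log_2(W+1)$.

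Now let $\rho>2$ and $h=\lceil2\rho/\varepsilon\rceil$. We first try all briberies with fewer than $h$ moves. Suppose that an optimal bribery $\sigma$ has at least $h$ moves. Guess the $h$ moved voters with the largest values $\pi_v(p)$, together with their destinations, and let $\tau$ be the least of these values. Each of them is paid at least $\tau/\rho$, so $\tau\le\rho\,\mathrm{OPT}/h$. No other voter with $\pi_v(p)>\tau$ is moved by $\sigma$. Let $R$ consist of the unguessed voters with $\pi_v(p)\le\tau$. Lemma 3.6 gives a successful bribery of cost at most $\mathrm{OPT}+2\tau\le(1+\varepsilon)\mathrm{OPT}$. We return the cheapest successful bribery over all $N^{O(h)}$ guesses. ∎

We turn to the lower bounds, which use the following problem. An instance of *list transportation* is a bipartite multigraph with sides $Z$ and $D$ and edges numbered $1,\dots,h$. Edge $i$ joins $z(i)\in Z$ to $d(i)\in D$ and has a finite list $L_i$ of nonnegative integers. Each vertex $u$ has a nonnegative integer target $t_u$, and $\sum_{z\in Z}t_z=\sum_{d\in D}t_d$. A *solution* picks $s_i\in L_i$ for each $i$ so that the values at each vertex add up to its target.

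With two vertices this is the $h$-SUM problem, and part (a) below is a standard bound (compare [PW10]). Part (b) uses the usual encoding of vertices by sums and sums of squares (compare [ALW14]).

**Lemma 3.7.**

(a) *Assuming ETH, there is $\gamma>0$ such that, for every sufficiently large fixed $h$, instances with two vertices and $h$ edges cannot be solved in time $O(N^{\gamma h})$.*

(b) *With all numbers in unary, list transportation is $\mathrm W[1]$-hard for the parameter $h$.*

**Proof.** (a) Split the $r$ numbers of a Subset Sum instance into $h$ nearly equal parts, and let $L_i$ list the subset sums of part $i$. This takes time $2^{r/h}\mathrm{poly}(r)$. Put $\gamma=\gamma_0/2$ and let $h\ge2/\gamma_0$. An $O(N^{\gamma h})$ algorithm would then solve Subset Sum in time $2^{\gamma_0r/2}\mathrm{poly}(r)$.

(b) Suppose we seek a clique of size $\kappa\ge2$ in a graph on $\{1,\dots,\nu\}$. Put $\varphi(x)=x+(\kappa\nu+1)x^2$ and $H=\kappa\varphi(\nu)$. A sum of at most $\kappa$ values of $\varphi$ determines both the sum of the arguments and the sum of their squares. Consequently, $\varphi(x)+\varphi(y)$ determines $\{x,y\}$. Also, $\sum_{j=1}^{\kappa-1}\varphi(y_j)=(\kappa-1)\varphi(x)$ gives $\sum_j(y_j-x)^2=0$, so every $y_j$ equals $x$.

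Let $Z=\{z_0,z_1,\dots,z_\kappa\}$ and $D=\{d_0\}\cup\{d_{ij}:1\le i<j\le\kappa\}$. The target of $z_0$ is $\binom\kappa2H$, that of $d_0$ is $\kappa H$, and all other targets are $H$. For positive $i$ and $j$, the edges and their lists are as follows:

- $z_id_{ij}$ and $z_jd_{ij}$ list all values $\varphi(x)$;
- $z_id_0$ lists all values $H-(\kappa-1)\varphi(x)$;
- $z_0d_{ij}$ lists the values $H-\varphi(x)-\varphi(y)$ with $x$ adjacent to $y$;
- $z_0d_0$ lists $0,1,\dots,\kappa H$.

A clique $x_1,\dots,x_\kappa$ gives a solution: use $x_i$ on the edges at $z_i$, use $x_i$ and $x_j$ on $z_0d_{ij}$, and put $(\kappa-1)\sum_i\varphi(x_i)$ on $z_0d_0$. Conversely, in a solution the equation at $z_i$ forces all its edges to use one vertex $x_i$. The equation at $d_{ij}$ then forces $x_i$ and $x_j$ to be adjacent. There are $O(\kappa^2)$ edges, and all numbers are polynomially bounded. ∎

The next constructions develop the idea, used for negative bribery in [FHH09], of making one rival pass an exact amount of weight to another. We use rational prices and clear denominators at the end. Let $F\ge1$ be an integer bounding all list entries and targets.

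**Lemma 3.8.** *Let $1<\rho\le2$. From a list transportation instance with $h$ edges we can build in polynomial time a plurality instance with candidates $Z\cup D\cup\{p\}$ and spread at most $\rho$, such that:*

(a) *if there is a solution, then $\mathrm{OPT}\le\mu^h-1$;*

(b) *every successful bribery of cost less than $\mu^h$ consists of $h$ side moves and yields a solution.*

*After clearing denominators, all weights and prices are at most $2^{O(h)}$ times a polynomial in $F$ and the input length.*

**Proof.** Put $U=hF$ and $Q=\lceil8\mu\rceil+2$. For each $i$ and each $s\in L_i$, create a voter of weight $UQ^i+s$ who supports $z(i)$. These voters form *group $i$*. Their price for the move from $z(i)$ to $d(i)$ is
$$\mu^i/\rho=\mu^i-\mu^{i-1},$$
and all their other prices are $\mu^i$. For each vertex $u$, let $\Delta_u=t_u+U\sum_iQ^i$, where the sum is over the edges at $u$. Add anchors of price $\mu^h$ so that each $z\in Z$ has lead $\Delta_z$ and each $d\in D$ has lead $-\Delta_d$. As $\rho$ is fixed, the numbers have the stated size.

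Given a solution, send the voter for $s_i$ to $d(i)$, for each $i$. All leads become 0, and the cost is $\sum_i(\mu^i-\mu^{i-1})=\mu^h-1$. This proves (a).

Now take a successful bribery of cost less than $\mu^h$. It moves no anchor. We show by downward induction on $i$ that it moves exactly one voter of group $i$, and moves that voter to $d(i)$.

Suppose this holds for all groups above $i$. Their moves cost $\mu^h-\mu^i$, so all remaining moves together cost less than $\mu^i$. After the moves of the higher groups, the lead of $z(i)$ is still at least
$$UQ^i-hF\ge(Q-1)UQ^{i-1}>8\mu UQ^{i-1}.$$
A moved voter of a group $j<i$ has weight at most $2UQ^j$ and is paid at least $\mu^j/2$. The weight moved per unit of money in these groups is thus at most $4U(Q/\mu)^{i-1}$. So their total moved weight is at most $4\mu UQ^{i-1}$, and it lowers the lead of $z(i)$ by at most twice that amount. This is not enough, so some voter of group $i$ moves. Any destination other than $d(i)$ would cost $\mu^i$, and two moves in group $i$ would cost at least $2\mu^i/\rho\ge\mu^i$. This completes the induction.

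Let $s_i$ be the list entry of the moved voter of group $i$. The score of $p$ has not changed. Hence success means that the values $s_i$ add up to at least $t_z$ at each $z\in Z$, and to at most $t_d$ at each $d\in D$. Since $\sum t_z=\sum t_d$, all these inequalities are equalities. ∎

Apply Lemma 3.8 to two vertices with targets 0, joined by $h+1$ edges with lists $\{0\}$. Then $\mathrm{OPT}\le\mu^{h+1}-1$, while every successful bribery with at most $h$ side moves costs at least $\mu^{h+1}$. This completes the proof of Theorem 3.4.

**Lemma 3.9.** *Let $\rho>2$. From a list transportation instance with two vertices and $h$ edges we can build in polynomial time a three-candidate plurality instance of spread at most $\rho$, with $\mathrm{OPT}\le h$ if there is a solution and $\mathrm{OPT}\ge h+\rho-2$ otherwise.*

**Proof.** Let the vertices be $z$ and $d$, with common target $t$. Put
$$M=hF+1,\qquad U=M^{h+1},\qquad T=hU+\sum_{i=1}^hM^i+t.$$
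For each $i$ and each $s\in L_i$, create a supporter of $z$ of weight $U+M^i+s$. The move from $z$ to $d$ costs 1, and all other prices are $\rho$. Anchors of price $h+\rho$ give $z$ lead $T$ and $d$ lead $-T$. A solution gives a successful bribery of cost $h$.

Consider a successful bribery of cost less than $h+\rho-2$. It moves no anchor. Say it sends $X$ to $d$ and $Y$ to $p$. Then $w(X)+2w(Y)\ge T\ge hU$. Since $(h-1)(M^h+F)<U$, any $h-1$ of our weights, with repetitions allowed, add up to less than $hU$. Hence $|X|+2|Y|\ge h$. The cost is therefore at least $h+(\rho-2)|Y|$, and so $Y=\emptyset$.

Success now gives $w(X)=T$. As $T<(h+1)U$, we have $|X|=h$. There are no carries when the $h$ weights of $X$ are added in base $M$. Comparing digits shows that $X$ uses one entry from each list and that these entries add up to $t$. ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2.** By Lemma 3.3, the gaps in $\mathrm{OPT}$ obtained for plurality carry over to all $b\ge k$.

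For Theorem 3.1, start from two-vertex instances with $h$ edges. If $1<\rho\le2$, take $h=\lfloor\log_\mu(1/\varepsilon)\rfloor$ and use Lemma 3.8. Then $(1+\varepsilon)(\mu^h-1)<\mu^h$. If $\rho>2$, take $h=\lceil(\rho-2)/\varepsilon\rceil-1$ and use Lemma 3.9. Then $(1+\varepsilon)h<h+\rho-2$. In both cases a $(1+\varepsilon)$-approximation decides the instance, and $h=\Theta(e(\varepsilon))$ as $\varepsilon\to0$. The reductions run in polynomial time with a degree independent of $h$. So Lemma 3.7(a) gives the lower bound.

For Theorem 3.2(b), apply Lemma 3.8 to unary instances of list transportation. A polynomial-time algorithm for bribery with unary weights and prices would solve them in time $2^{O(h)}N^{O(1)}$. By Lemma 3.7(b), this implies $\mathrm{FPT}=\mathrm W[1]$.

For Theorem 3.2(c), we reduce from the strongly NP-complete problem 3-Partition [GJ79]. We are given $3q$ integers $s_i\in(T/4,T/2)$ with sum $qT$, and we ask whether they split into $q$ parts of sum $T$. Take candidates $p,z,d_1,\dots,d_q$. For each $i$, create a supporter of $z$ of weight $s_i$, with price $s_i$ for each move from $z$ to some $d_j$ and price $\rho s_i$ for all other moves. Anchors of price $qT+1$ give $z$ lead $qT$ and each $d_j$ lead $-T$. The budget is $qT$.

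A partition gives a successful bribery within this budget. Conversely, let such a bribery make side moves with the voters $X$ and direct moves with the voters $Y$. Then
$$w(X)+\rho\,w(Y)\le qT\le w(X)+2w(Y).$$
So $Y=\emptyset$ and $w(X)=qT$. Each $d_j$ receives weight at most $T$, and hence exactly $T$. ∎

**Corollary 3.10.** *Let $b\ge k$. Unless $\mathrm{FPT}=\mathrm W[1]$, $(k,b)$-weighted-bribery with spread at most $\rho$ has an FPTAS only for $\rho=1$. Assuming ETH, for $1<\rho\le2$ its unary versions are in NP but are neither in P nor NP-complete.*

**Proof.** An FPTAS would solve instances with unary prices exactly in polynomial time, so Theorem 3.2(b) applies. NP-completeness for $\rho\le2$ would give a quasi-polynomial algorithm for 3SAT. ∎

Both of our approximation schemes use the fact that every point can be sent to $p$. We close this section by showing that the assumption $b\ge k$ cannot be dropped.

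**Theorem 3.11.** *Let $b<k$.*

(a) *Unless $\mathrm P=\mathrm{NP}$, $(k,b)$-weighted-bribery cannot be approximated in polynomial time within any factor polynomial in $N$, even with spread 1 and positive prices.*

(b) *The free-form problem with spread at most $\rho$ has a polynomial-time $2\rho(1+\varepsilon)$-approximation algorithm. Unless $\mathrm P=\mathrm{NP}$ it has no PTAS, even with spread 1.*

**Proof.** (a) Take an instance of Exact Cover by 3-Sets [GJ79] with $r$ sets whose union is $\{1,\dots,u\}$. Put $M=rb+1$ and $T=\sum_{j=1}^uM^j$. There are $k+1$ candidates: $p$, $z$, $d$, and $k-2$ fillers. For each set $S$, create a voter of weight $\sum_{j\in S}M^j$ with all prices 1. This voter gives $b$ points to $p$, one to $z$, and one to each of $k-b-1$ fillers. For each candidate, add an anchor of price $2^r$ who gives one point to every other candidate. Choose the anchors' weights so that $z$ has lead $T$, $d$ has lead $-T$, and the fillers have lead 0.

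An exact cover gives a successful bribery of cost at most $r$: its voters move their points from $z$ to $d$. Conversely, if no anchor is paid, the score of $p$ cannot grow. Since this score starts at the average score, success requires all scores to end at the average. So $d$ gains exactly $T$. Each voter gives $d$ at most $b$ points, so there are no carries in base $M$, and the set voters who support $d$ form an exact cover. Without an exact cover we therefore have $\mathrm{OPT}\ge2^r$, while $N$ is polynomial in $r$.

(b) Let $a_v$ be the lowest price of $v$. Replace $v$ by $b$ approval voters of weight $w_v$, where the $j$th approves the candidates who get at least $j$ points from $v$. Let each of their flips cost $a_v$. A moved point accounts for at most two flips, so the new optimum is at most $2\,\mathrm{OPT}$. Apply Theorem 2.2(b), and discard all flips that help a rival or hurt $p$.

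Suppose the remaining flips of $v$'s copies remove $r$ approvals from rivals and add $s$ to $p$. We take the corresponding $r$ points, send up to $s$ of them to $p$, and send the rest to $\bot$. If $r<s$, we send $s-r$ further points to $p$. These exist because $b\le k$. This takes $\max(r,s)$ moves of price at most $\rho a_v$ each, which gives the stated ratio.

For hardness we use Vertex Cover in cubic graphs, whose optimum is NP-hard to approximate within some constant factor greater than 1 [AK00]. Let the graph have $\nu$ vertices, $q$ edges, and minimum cover size $\tau$. The candidates are $p$, $z$, and the vertices. Each vertex has a voter of weight 3 who gives it one point and gives $b$ points to $p$. Each edge has a voter of weight 1 who gives one point to each endpoint and $b-1$ points to $p$. All their prices are 1. Anchors of price $q+\nu+1$, each using one point, make the scores $K-q$ for $p$, $K$ for $z$, and $K+3$ for each vertex, for a suitable $K$.

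Given a cover $S$, let the voter of each vertex in $S$ withdraw the point on that vertex. Let each edge voter move a point from an endpoint to $p$, choosing an endpoint outside $S$ if there is one. This is successful and costs $q+|S|$.

Conversely, an optimal bribery pays no anchor. To catch $z$, candidate $p$ needs one more point from every edge voter, and then has score exactly $K$. So every vertex must lose at least 3. If the voter of a vertex is not paid, all three incident edge voters must take their points from that vertex. Hence the vertices whose voters are paid, together with one endpoint of each edge whose voter is paid at least twice, form a cover. Thus $\mathrm{OPT}=q+\tau$. As $q\le3\tau$, a $(1+\varepsilon)$-approximation determines $\tau$ within a factor $1+4\varepsilon$. ∎

## 4 Discussion and Open Problems

We have determined how the approximability of weighted nonuniform bribery depends on the spread of each voter's prices. For plurality and cumulative voting with a fixed number of points, every fixed spread admits a PTAS. Under ETH, the best exponent is constant at spread 1, of order $\log(1/\varepsilon)$ for spreads in $(1,2]$, and of order $1/\varepsilon$ above 2. Our plurality algorithms use only the inequality $\pi_v(p)\le\rho\,\pi_v(c)$ for the candidates $c$ that $v$ does not currently support. They therefore also apply when a briber's policy forbids some side moves.

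Several questions remain. Our constants depend on $\rho$, and we do not know the best exponent when $\rho$ decreases to 2 as $\varepsilon$ tends to 0. We also do not know whether the running time $N^{O(\log N)}$ is optimal for $1<\rho\le2$ when both weights and prices are in unary. Finally, Theorem 3.11(b) leaves open the best constant ratio for free-form elections with $b<k$.
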